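\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
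\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Differentially Private Coresets for High-dimensional Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A private coreset is a synthetic dataset on which every choice of $k$ centers has nearly the same $k$-means or $k$-median cost as on the true data. Previous efficient constructions either lose a constant factor in the cost or have additive error exponential in the dimension $d$. For every fixed $\alpha>0$, we give a polynomial-time $(\e,\delta)$-differentially private construction with multiplicative error $1\pm\alpha$ and additive error
$O\big(k\sqrt d/\alpha+k^{O_\alpha(1)}\log^2n\big)\sqrt{\log(1/\delta)}/\e$
for any $n$ points in the unit ball. The first term is optimal up to the factor $\sqrt{\log(1/\delta)}$. Under a standard assumption on local pseudorandom generators, the exponent of $k$ in the second term must be unbounded as $\alpha\to0$ for polynomial-time algorithms. The optimal dependence on $d$ comes from iterating a private principal component analysis (PCA) whose accuracy does not require a spectral gap.
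\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An analyst rarely clusters a dataset only once. She compares solutions, changes the number of clusters, and adds constraints on their sizes or locations. When the data are sensitive, each new computation has a privacy cost. Feldman, Fiat, Kaplan and Nissim \cite{FFKN} proposed to pay this cost once, by releasing a synthetic dataset that answers all clustering queries.

Let $B$ be the Euclidean unit ball of $\R^d$, and let $\mu_\bX$ be the empirical measure of a dataset $\bX=(X_1,\dots,X_n)\in B^n$. Fix $p=1$ ($k$-median) or $p=2$ ($k$-means). The cost of a set of centers $\cC\subset\R^d$ for a measure $\mu$ is
\[
\cost(\mu,\cC)=\int\dist(x,\cC)^p\,d\mu(x).
\]

\begin{definition}[Private coreset]\label{def:coreset}
A finitely supported probability measure $\mu$ on $B$ is an $(\alpha,\Delta)$-coreset of $\bX$ if, for every nonempty $\cC\subset\R^d$ with $|\cC|\le k$,
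\[
|\cost(\mu,\cC)-\cost(\mu_\bX,\cC)|\le\alpha\cost(\mu_\bX,\cC)+\Delta/n .
\]
An algorithm $\cM$ is $(\e,\delta)$-differentially private if
$\mathbb P\{\cM(\bX)\in S\}\le e^\e\,\mathbb P\{\cM(\bX')\in S\}+\delta$
for all measurable $S$ and all $\bX,\bX'\in B^n$ that differ in one point.
\end{definition}

Thus $\Delta$ is the additive error in the total, unnormalized cost. For small $\alpha$, the efficient constructions of \cite{FFKN} and of Ghazi, Kumar and Manurangsi \cite{GKM} have $\Delta$ exponential in $d$. Constructions with $\Delta$ polynomial in $d$ \cite{FXZR,KS} distort the cost by at least a large constant factor. To our knowledge, the following problem has remained open: \emph{can a private coreset with multiplicative error $1\pm\alpha$ and additive error polynomial in $k$, $d$ and $\log n$ be computed in polynomial time, for every fixed $\alpha>0$?}

This paper answers the question affirmatively for both $k$-means and $k$-median. It also determines the optimal additive error in high dimensions up to a factor $\sqrt{\log(1/\delta)}$.

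Our starting point is an idea of He, Strohmer, Vershynin and Zhu \cite{HSVZ}. They project the data onto the top eigenvectors of a noisy covariance matrix and generate synthetic data in that subspace. They bound what the projection does to the data, instead of the angle to the true principal subspace, and so need no spectral gap. Their Wasserstein guarantee is useful when the data are close to a subspace. We show that for clustering the same scheme works on \emph{every} dataset. The discarded part of the data may be large, but it is spread over so many directions that $k$ centers can detect only its length.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda_i(\bM)$ for the $i$-th largest eigenvalue. The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We identify $\R^d$ with $\R^d\times\{0\}\subset\R^{d+1}$. A \emph{query} is a nonempty set $\cC\subset\R^d$ with $|\cC|\le k$, and $\opt=\min_\cC\cost(\mu_\bX,\cC)$, the minimum being over queries.

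\subsection*{Organization of the paper}
Section~\ref{sec:results} states the algorithm and the results, and Section~\ref{sec:comparison} relates them to earlier work. Section~\ref{sec:prelim} collects the tools we use. Sections~\ref{sec:projection} and~\ref{sec:subroutine} analyze the two stages of the algorithm, which are combined in Section~\ref{sec:main}. The two lower bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:hard}.

\subsection{Main results}\label{sec:results}
Algorithm~\ref{alg:main} has four steps.
\begin{enumerate}
\item Find a subspace $V$ by a few rounds of private PCA on reweighted residuals. Keep only the projection of each point onto $V$ and its distance to $V$ (Algorithm~\ref{alg:pca}).
\item Given $k$ rough centers, called \emph{anchors}, group the points into cells using a random projection. Generate synthetic points from a noisy count and a noisy mean for each cell (Algorithm~\ref{alg:cells}).
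\item Cluster the synthetic points to obtain better anchors, and repeat step (2).
\item Map the last synthetic dataset into $B$.
\end{enumerate}
For a sufficiently small absolute constant $c_0\in(0,1)$, the parameters are
\begin{equation}\label{eq:param}
\beta=c_0\alpha,\quad m=\lceil\beta^{-4}\log k\rceil,\quad d'=km,\quad
J=\lceil\log_2n\rceil+1,\quad \tau=\frac{4\sqrt{\log(1/\delta)}}{\e}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $p\in\{1,2\}$, $k,n\ge2$, $\e\in(0,1]$ and $\alpha,\delta\in(0,1/2]$. Put $K=k^{C\alpha^{-4}\log(1/\alpha)}$. Algorithm~\ref{alg:main} is $(\e,\delta)$-differentially private and runs in time polynomial in $n$, $d$ and $K$. For every $\bX\in B^n$, with probability at least $0.9$, it outputs a dataset $\bY$ such that $\mu_\bY$ is an $(\alpha,\Delta)$-coreset of $\bX$, where
\begin{equation}\label{eq:main}
\Delta\lesssim\Big(\frac{k\sqrt d}{\alpha}+K\log^2n\Big)\frac{\sqrt{\log(1/\delta)}}{\e}.
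\end{equation}
On the same event, every probability measure $\nu$ on $\R^d$ with at most $k$ atoms satisfies
\begin{equation}\label{eq:mainW}
|W_p^p(\mu_\bY,\nu)-W_p^p(\mu_\bX,\nu)|\le\alpha W_p^p(\mu_\bX,\nu)+\Delta/n,
\end{equation}
where $W_p$ is the $p$-Wasserstein distance.
\end{theorem}

\begin{algorithm}
\caption{Private Coreset}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\bX\in B^n$ and $p,k,\alpha,\e,\delta$.
\State \textbf{(Private projection)} Run Algorithm~\ref{alg:pca} to obtain $V$ and $\widetilde\bX$. Set $\cA_1=\{0\}$.
\For{$t=1,\dots,J$}
\State \textbf{(Synthetic data)} Run Algorithm~\ref{alg:cells} on $\widetilde\bX$ with anchors $\cA_t$ to obtain $\bY_t$.
\State \textbf{(New anchors)} Cluster $\bY_t$ with the nonprivate algorithm of Lemma~\ref{lem:approx}. Let $\cA_{t+1}$ consist of the nearest points in $V\cap B$ to the resulting centers.
\EndFor
\State \textbf{Output:} The dataset $\bY$ obtained by moving each point of $\bY_J$ to its nearest point in $B$.
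\end{algorithmic}
\end{algorithm}

\subsection*{Optimality}
The first term in \eqref{eq:main} is the error of private PCA. No algorithm, efficient or not, improves its dependence on $k$, $d$, $\alpha$ or $\e$.

\begin{theorem}\label{thm:lower}
Let $p\in\{1,2\}$, $k\ge3$, $0<\alpha\le c$, $d\ge Ck/\alpha^2$, $\e\in(0,1]$, $\delta\le\e/\sqrt d$ and $n\ge k\sqrt d/(\alpha^2\e)$. Suppose an $(\e,\delta)$-differentially private algorithm returns an $(\alpha,\Delta)$-coreset of every $\bX\in B^n$ with probability at least $2/3$. Then
\[
\Delta\gtrsim\frac{k\sqrt d}{\alpha\e}.
\]
\end{theorem}

The second term in \eqref{eq:main} is free of $d$, but its degree in $k$ grows as $\alpha\to0$. Some such growth is necessary in polynomial time, provided that Goldreich's generator is secure with polynomial stretch (Assumption~\ref{ass:prg}).

\begin{theorem}\label{thm:hard}
Let $p\in\{1,2\}$ and suppose Assumption~\ref{ass:prg} holds. For every integer $a\ge1$ there is $\alpha>0$ such that no polynomial-time algorithm has both of the following properties. It is $(1,\delta)$-differentially private with $\delta=k^{-\omega(1)}$. For all large $k$, on every dataset with $n=k^{a+1}$ and $d\le\log^2k$, it returns an $(\alpha,k^a)$-coreset with probability at least $2/3$.
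\end{theorem}

\subsection*{Constrained clustering}
Requiring equal cluster sizes, imposing capacities, or restricting the locations of the centers amounts to minimizing $W_p^p(\mu_\bX,\nu)$ over a family of $k$-atomic measures $\nu$. By \eqref{eq:mainW}, a $w$-approximate minimizer for $\bY$ is a $(1+O(\alpha))w$-approximate minimizer for $\bX$, up to an additive $O(w\Delta/n)$. The constraints may be chosen after $\bY$ is published.

\subsection*{Running time and size}
For Algorithm~\ref{alg:main} we count real arithmetic operations, with Gaussian sampling and symmetric eigendecomposition as standard primitives. It performs $O(\log\log(4n))$ eigendecompositions of $d\times d$ matrices and $J$ rounds over $O(K\log n)$ cells. The output has at most $nK$ points, of which $O(K\log n)$ are distinct.

\subsection{Comparison to previous results}\label{sec:comparison}

\subsection*{Private coresets}
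The closest result is the coreset of \cite{GKM}. It has multiplicative error $1\pm\alpha$ and $\Delta=2^{O_\alpha(d)}\mathrm{poly}(k,\log n)/\e$, and its running time is also exponential in $d$. It satisfies pure differential privacy, whereas we allow $\delta>0$. Kaplan and Stemmer \cite{KS} obtain $\Delta$ polynomial in $k$, $d$ and $\log n$ with a constant multiplicative loss. The same alternative between a constant factor and an exponential in $d$ appears in the streaming algorithms of \cite{EMZ}. The general constructions through the exponential mechanism \cite{BLR,FFKN} are not efficient.

\subsection*{Private clustering}
A single good set of centers can be found privately with nearly the best nonprivate approximation ratio and additive error $(k\sqrt d+k^{O_\alpha(1)})/\e$, up to logarithmic factors \cite{GKM,DHS}. These algorithms solve the problem after a random projection \cite{MMR} and lift the one solution they find. Their guarantees do not cover other center sets in $\R^d$. Our cells with noisy sums resemble those of \cite{CGKM}. The new point, Lemma~\ref{lem:cells}, is that such cells serve all queries in the original space at once.

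\subsection*{Private synthetic data}
Accuracy in $W_1$ would preserve all $k$-median costs, but the optimal worst-case rate is $(\e n)^{-1/d}$ \cite{BSV,HVZ}. Better rates hold for data near a subspace \cite{HSVZ} or with small covering numbers \cite{He}. PCA followed by averaging over cells is used in \cite{BSVcov} to preserve low-order marginals on average. Inequality \eqref{eq:mainW} needs no structure in the data.

\subsection*{Dimension reduction for clustering}
Without privacy, Feldman, Schmidt and Sohler \cite{FSS} showed that PCA preserves $k$-means costs up to an offset. Sohler and Woodruff \cite{SW} treated $k$-median by storing the distance to a subspace in an extra coordinate, a device that we borrow. Coresets built from $k^{O_\alpha(1)}$ cell representatives appear in \cite{FSS,CSS}. Reweighting PCA by inverse residuals is known in robust subspace recovery \cite{LM}. We show that when the subspaces are accumulated, $O(\log\log n)$ noisy rounds suffice, at the price of only a constant factor in the additive error.

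\subsection*{Lower bounds}
Theorem~\ref{thm:lower} extracts a subspace from a coreset and then applies the fingerprinting method \cite{BUV,DSSUV}, which was used for PCA in \cite{DTTZ}. Earlier hardness results for synthetic data \cite{UV} rest on digital signatures. The instances in Theorem~\ref{thm:hard} have only polynomially many possible data points. We use instead the observation \cite{BGH} that a subsampled private algorithm has nearly the same output distribution on two independent samples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential privacy}
The \emph{sensitivity} of a vector-valued statistic is the largest Euclidean norm of its change when one data point is replaced.

\begin{lemma}[Composition of Gaussian mechanisms \cite{BS}]\label{lem:gauss}
Suppose an algorithm accesses the data only by releasing statistics with independent $N(0,\sigma_t^2)$ noise in each coordinate. Suppose the $t$-th statistic has sensitivity at most $s_t$ for every value of the earlier releases. Then for every $\delta\in(0,1)$ the algorithm is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-differentially private, where $\varrho=\sum_ts_t^2/(2\sigma_t^2)$.
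\end{lemma}

For $\e\le1$, $\delta\le1/2$ and $\tau$ as in \eqref{eq:param}, the condition $\sum_ts_t^2/\sigma_t^2\le2/\tau^2$ therefore implies $(\e,\delta)$-differential privacy.

\begin{lemma}[Subsampling \cite{BBG}]\label{lem:subsample}
Running an $(\e,\delta)$-differentially private algorithm on $n$ records sampled without replacement from $n'$ records is $(\e',\delta n/n')$-differentially private, where $e^{\e'}-1=(e^\e-1)n/n'$.
\end{lemma}

\subsection{A relaxed Wasserstein distance}
Recall that $W_p(\mu,\mu')=\inf(\E\|X-Y\|^p)^{1/p}$, where the infimum is over couplings $(X,Y)$ of $\mu$ and $\mu'$. We charge a displacement only to the extent that $k$ centers can detect it.

\begin{definition}
For finitely supported probability measures $\mu,\mu'$ on $\R^{d+1}$, let
\[
\sD(\mu,\mu')=\inf_{(X,Y)}\ \sup_{\cC}\Big(\E\max_{z\in\cC}\big|\|X-z\|-\|Y-z\|\big|^p\Big)^{1/p},
\]
where $(X,Y)$ ranges over couplings and $\cC\subset\R^d$ over queries.
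\end{definition}

\begin{lemma}\label{lem:D}
$\sD$ satisfies the triangle inequality, and $\sD\le W_p$. For every query $\cC$ and every probability measure $\nu$ on $\cC$,
\[
|\cost(\mu,\cC)^{1/p}-\cost(\mu',\cC)^{1/p}|\le\sD(\mu,\mu'),\qquad
|W_p(\mu,\nu)-W_p(\mu',\nu)|\le\sD(\mu,\mu').
\]
\end{lemma}

\begin{proof}
The function $d_\cC(x,y)=\max_{z\in\cC}|\|x-z\|-\|y-z\||$ is a pseudometric bounded by $\|x-y\|$. This gives $\sD\le W_p$. Gluing couplings and applying Minkowski's inequality gives the triangle inequality. The bound on costs follows from $|\dist(x,\cC)-\dist(y,\cC)|\le d_\cC(x,y)$. For the last bound, glue $(X,Y)$ to an optimal coupling $(X,Z)$ of $\mu$ and $\nu$, use $\|Y-Z\|\le\|X-Z\|+d_\cC(X,Y)$, and then exchange $\mu$ and $\mu'$.
\end{proof}

\subsection{Random projections and nonprivate clustering}

\begin{lemma}[Matrix deviation inequality {\cite[Theorem 9.1.1]{Ver}}]\label{lem:deviation}
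Let $\bG$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries, and let $g\sim N(0,I_d)$. For every bounded $\mathcal T\subset\R^d$,
\[
\E\sup_{z\in\mathcal T}\big|\|\bG z\|-\|z\|\big|\lesssim m^{-1/2}\,\E\sup_{z\in\mathcal T}|\ip gz|.
\]
\end{lemma}

\begin{lemma}[\cite{JV}]\label{lem:approx}
There are an absolute constant $\gamma\ge1$ and a deterministic polynomial-time algorithm that, for $p\in\{1,2\}$ and a dataset $\bY$ in $\R^d$, finds a query $\cC$ with $\cost(\mu_\bY,\cC)^{1/p}\le\gamma\min_{\cC'}\cost(\mu_\bY,\cC')^{1/p}$.
\end{lemma}

\section{Private reweighted projection}\label{sec:projection}

\subsection{Noisy projection without a spectral gap}
The first inequality below is the projection bound of \cite{HSVZ}; see also \cite{DTTZ}. The second says that no single discarded direction carries much variance.

\begin{lemma}\label{lem:gapfree}
Let $\bM\succeq0$ and $\bA$ be symmetric $d\times d$ matrices, and let $d'\ge k$. Let $V$ be a subspace containing the top $\min(d',d)$ eigenvectors of $\bM+\bA$, and let $\bQ$ be the orthogonal projection onto $V^\perp$. Then
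\[
\tr(\bQ\bM)\le\sum_{i>k}\lambda_i(\bM)+2k\|\bA\|,\qquad
\|\bQ\bM\bQ\|\le\frac{\tr\bM}{d'}+2\|\bA\|.
\]
\end{lemma}

\begin{proof}
If $d'\ge d$, then $\bQ=0$. Otherwise let $\widehat v_i$ be orthonormal eigenvectors of $\bM+\bA$, in decreasing order of eigenvalue. Weyl's inequality gives
\[
\tr((I-\bQ)\bM)\ge\sum_{i\le k}\widehat v_i^{\top}\bM\widehat v_i\ge\sum_{i\le k}\big(\lambda_i(\bM)-2\|\bA\|\big).
\]
For a unit vector $u\perp V$ it gives
$u^\top\bM u\le\lambda_{d'+1}(\bM+\bA)+\|\bA\|\le\lambda_{d'+1}(\bM)+2\|\bA\|$.
Finally, $\lambda_{d'+1}(\bM)\le\tr\bM/d'$.
\end{proof}

\subsection{Accuracy guarantee for the reweighted projection}
PCA controls squared distances. To control $p$-th powers, Algorithm~\ref{alg:pca} reweights the residuals and repeats. The effect of an early round on the final error decays quickly, so early rounds can use much more noise. The dataset $\widetilde\bX$ is not private and is used only as the input of the next stage.

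\begin{algorithm}
\caption{Reweighted Private PCA}\label{alg:pca}
\begin{algorithmic}
\State \textbf{Input:} $\bX\in B^n$. Set $T=\lceil\log_2\log_2(2n)\rceil+1$ and $V_0=\{0\}$. Write $\bQ_t$ for the orthogonal projection onto $V_t^\perp$, and $R_{i,t}=\bQ_tX_i$.
\For{$t=1,\dots,T$}
\State \textbf{(Reweighting)} Let $\bM_t=\frac1n\sum_i\|R_{i,t-1}\|^{p-2}R_{i,t-1}R_{i,t-1}^\top$, omitting zero residuals.
\State \textbf{(Noise)} Add independent $N(0,\sigma_t^2)$ noise to all entries, where $\sigma_t=2^{T-t+2}\tau/n$. Let $\bM_t+\bA_t$ be the symmetric part of the result.
\State \textbf{(Enlargement)} Let $V_t$ be spanned by $V_{t-1}$ and the top $\min(d',d)$ eigenvectors of $\bM_t+\bA_t$.
\EndFor
\State \textbf{Output:} $V=V_T$ and $\widetilde X_i=(\bP X_i,\|R_{i,T}\|)\in\R^{d+1}$ for $i\le n$, where $\bP=I-\bQ_T$.
\end{algorithmic}
\end{algorithm}

Note that $1\le\dim V\le d'T$, and that $V=\R^d$ when $d\le m$.

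\begin{proposition}\label{prop:pca}
Let $\eta=k\sqrt d\,\tau/n$. Then
\[
\E\sD(\mu_\bX,\mu_{\widetilde\bX})^p\lesssim\beta^p\big(\opt+\eta/\beta^2\big).
\]
\end{proposition}

\begin{proof}
Put $L_t=\frac1n\sum_i\|R_{i,t}\|^p$, so that $\tr\bM_t=L_{t-1}$. For any numbers $0\le s_i\le\|R_{i,t-1}\|$,
\begin{equation}\label{eq:holder}
\frac1n\sum_is_i^p\le\Big(\frac1n\sum_i\|R_{i,t-1}\|^{p-2}s_i^2\Big)^{p/2}L_{t-1}^{1-p/2}.
\end{equation}
This is an identity for $p=2$ and the Cauchy--Schwarz inequality for $p=1$. The standard bound $\E\|\bA_t\|\le2\sigma_t\sqrt d$ gives $\E2k\|\bA_t\|\le16\cdot2^{T-t}\eta$.

\smallskip\noindent\textbf{Step 1: the residuals are comparable to the optimal cost.}
Let $\cC^*$ be an optimal query and let $F$ be the span of $\bQ_{t-1}\cC^*$. Then $\dim F\le k$, and $\dist(R_{i,t-1},F)$ is at most both $\|R_{i,t-1}\|$ and $\dist(X_i,\cC^*)$. Therefore
\[
\sum_{j>k}\lambda_j(\bM_t)\le\frac1n\sum_i\|R_{i,t-1}\|^{p-2}\dist(R_{i,t-1},F)^2\le\opt.
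\]
Apply \eqref{eq:holder} with $s_i=\|R_{i,t}\|=\|\bQ_tR_{i,t-1}\|$. The expression in parentheses is $\tr(\bQ_t\bM_t)$, so Lemma~\ref{lem:gapfree} yields
\[
L_t\le(\opt+2k\|\bA_t\|)^{p/2}L_{t-1}^{1-p/2}.
\]
Let $b=\opt+16\eta\ge1/n$. For $p=2$ we obtain $\E L_{T-1}\le2b$, as $T\ge2$. For $p=1$, Cauchy--Schwarz gives $\E L_t\le(2^{T-t}b\,\E L_{t-1})^{1/2}$. Hence $x_t=\log_2\max(1,\E L_t/b)$ satisfies $x_t\le(T-t+x_{t-1})/2$ and $x_0\le\log_2n$. Thus
\[
x_{T-1}\le\sum_{j\ge1}j2^{-j}+2^{1-T}\log_2n\le3.
\]
In both cases $\E L_{T-1}\le8b$.

\smallskip\noindent\textbf{Step 2: the residuals are nearly orthogonal to any $k$ directions.}
Let $\Lambda=L_{T-1}+2k\|\bA_T\|/\beta^2$, so that $\E\Lambda\lesssim\opt+\eta/\beta^2$. For $u_1,\dots,u_k\in B$, put $s_i=\max_j|\ip{R_{i,T}}{u_j}|$. By Lemma~\ref{lem:gapfree} and $k/d'\le\beta^2$,
\[
\frac1n\sum_i\|R_{i,T-1}\|^{p-2}s_i^2\le\sum_ju_j^\top\bQ_T\bM_T\bQ_Tu_j\le\beta^2L_{T-1}+2k\|\bA_T\|=\beta^2\Lambda.
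\]
Now \eqref{eq:holder} gives $\frac1n\sum_is_i^p\le\beta^p\Lambda$, simultaneously for all $u_1,\dots,u_k$.

\smallskip\noindent\textbf{Step 3: distances are preserved.}
For $z\in\R^d$ we have
\[
\|\widetilde X_i-z\|^2-\|X_i-z\|^2=2\ip{R_{i,T}}{\bQ_Tz},\qquad\|\widetilde X_i-z\|\ge\|\bQ_Tz\|.
\]
The two distances thus differ by at most $2|\ip{R_{i,T}}{u}|$, where $u=\bQ_Tz/\|\bQ_Tz\|$, or $u=0$ if $\bQ_Tz=0$. The vector $u$ does not depend on $i$. Coupling $X_i$ with $\widetilde X_i$ and using Step 2, we get $\sD(\mu_\bX,\mu_{\widetilde\bX})^p\le(2\beta)^p\Lambda$.
\end{proof}

\section{Synthetic data subroutine}\label{sec:subroutine}

A grid on $V$ can have exponentially many cells in $k$. We therefore place the grid on a random $m$-dimensional image of $V$. The resulting cells can have large diameter in $V$, but we show that $k$ centers can hardly distinguish a point from the mean of its cell.

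\subsection{Cells from a random projection}
If $d>m$, let $\bG$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries. If $d\le m$, let $\bG$ be a fixed linear isometry of $\R^d$ into $\R^m$. For $y\in\R^m$, let $q(y)$ be a nearest point of the lattice $(\beta^2/\sqrt m)\mathbb Z^m$ if $\|y\|\le\beta^{-2}$, and let $q(y)=0$ otherwise. Ties are always broken by a fixed rule. Then
\begin{equation}\label{eq:quant}
\|y-q(y)\|\le\beta^2(1+\|y\|^2).
\end{equation}
The values of $q$ lie in the set $\mathcal Q$ of lattice points of norm at most $2\beta^{-2}$. Comparing volumes gives $|\mathcal Q|\le(C/\beta^4)^m$.

\begin{lemma}\label{lem:cells}
Fix $\omega_1,\dots,\omega_s\in B$. Let $\overline\omega_i$ be the average of those $\omega_l$ for which $q(\bG\omega_l)=q(\bG\omega_i)$. Then
\begin{align}
\E\frac1s\sum_i\|\bG(\omega_i-\overline\omega_i)\|&\le4\beta^2,\label{eq:cell1}\\
\E\sup_{u_1,\dots,u_k\in B}\frac1s\sum_i\max_j|\ip{\omega_i-\overline\omega_i}{u_j}|&\lesssim\beta^2.\label{eq:cell2}
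\end{align}
\end{lemma}

\begin{proof}
Within a cell, compare both $\bG\omega_i$ and $\bG\overline\omega_i$ with the common value of $q$. This gives $\sum_i\|\bG(\omega_i-\overline\omega_i)\|\le2\sum_i\|\bG\omega_i-q(\bG\omega_i)\|$. Since $\E\|\bG\omega_i\|^2\le1$, \eqref{eq:cell1} follows from \eqref{eq:quant}. When $\bG$ is an isometry, \eqref{eq:cell1} implies \eqref{eq:cell2}.

Suppose $\bG$ is Gaussian. Consider the deterministic set and the random variable
\[
\mathcal T=\Big\{\frac1s\sum_if_i\omega_i:\ \max_i|f_i|\le2,\ \frac1s\sum_i|f_i|\le\frac2k\Big\},\qquad
Z=\sup_{z\in\mathcal T}\big|\|\bG z\|-\|z\|\big|.
\]
With $\lambda=\sqrt{2\log k}$, we have $\E(|\ip g{\omega_i}|-\lambda)_+\le e^{-\lambda^2/2}=1/k$. Hence
\[
\E\sup_{z\in\mathcal T}|\ip gz|\le\frac{2\lambda}k+\frac2s\sum_i\E(|\ip g{\omega_i}|-\lambda)_+\le\frac{2\lambda+2}k.
\]
By Lemma~\ref{lem:deviation} and the choice of $m$, we get $\E Z\lesssim\beta^2/k$.

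Now fix $\bG$ and $u_1,\dots,u_k$. Partition the indices into sets $I_1,\dots,I_k$ according to which $j$ attains the maximum in \eqref{eq:cell2}. Let $f^j_i$ be the sign of $\ip{\omega_i-\overline\omega_i}{u_j}$ for $i\in I_j$, and $0$ for $i\notin I_j$. Let $\overline f^j_i$ be the average of $f^j$ over the cell of $i$. Averaging over cells is self-adjoint, so
\[
z_j:=\frac1s\sum_if_i^j(\omega_i-\overline\omega_i)=\frac1s\sum_i(f_i^j-\overline f_i^j)\omega_i.
\]
Averaging also contracts the $\ell^1$ and $\ell^\infty$ norms. Hence $z_j\in\kappa_j\mathcal T$ with $\kappa_j=1+k|I_j|/s$, and $\sum_j\kappa_j=2k$. The average in \eqref{eq:cell2} equals $\sum_j\ip{z_j}{u_j}$, which is at most
\[
\sum_j\|z_j\|\le\sum_j\|\bG z_j\|+2kZ\le\frac1s\sum_i\|\bG(\omega_i-\overline\omega_i)\|+2kZ.
\]
The right side does not depend on $u_1,\dots,u_k$. Taking expectations proves \eqref{eq:cell2}.
\end{proof}

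The next lemma converts inner products into distances.

\begin{lemma}\label{lem:geometry}
For unit vectors $\theta,\theta',u$ and numbers $\rho,s\ge0$,
\[
\big|\|\rho\theta-su\|-\|\rho\theta'-su\|\big|\le3\rho\,|\ip{\theta-\theta'}u|^{1/2}.
\]
\end{lemma}

\begin{proof}
Call the two norms $A$ and $A'$, and let $t=|\ip{\theta-\theta'}u|\le2$. Then $|A^2-A'^2|=2\rho st$. If $s\le2\rho$, then $|A-A'|^2\le|A^2-A'^2|\le4\rho^2t$. If $s>2\rho$, then $A+A'\ge s$, so $|A-A'|\le2\rho t\le3\rho\sqrt t$.
\end{proof}

\subsection{Generating the synthetic points}
For $\omega\in B$, let $\omega^\uparrow=(\omega,\sqrt{1-\|\omega\|^2})$, a unit vector in $\R^{d+1}$. Let $\mathcal R$ consist of $0$ and those numbers $(1+\beta)^j/n$, $j=0,1,\dots$, that are at most $2$. Put $N=k|\mathcal R||\mathcal Q|$. Finally, let
\[
\Xi=\{\pm m^{-1/2}\}^m\times\{0\}^{d-m}\quad\text{if }d>m,\qquad\Xi=\{0\}\quad\text{if }d\le m.
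\]
Algorithm~\ref{alg:cells} returns from $\R^{d+1}$ to $\R^d$ by spreading the extra coordinate over the directions in $\Xi$.

\begin{algorithm}
\caption{Cell Subroutine}\label{alg:cells}
\begin{algorithmic}
\State \textbf{Input:} $V$ and $\widetilde\bX$ from Algorithm~\ref{alg:pca}, and a query $\cA\subset V\cap B$. Set $\sigma=\tau\sqrt{8J}$ and draw a fresh $\bG$.
\State \textbf{(Polar coordinates)} Let $a_i\in\cA$ be nearest to $\widetilde X_i$. Write $\widetilde X_i=a_i+r_i\omega_i^\uparrow$ with $r_i\in[0,2]$ and $\omega_i\in V\cap B$. If $r_i=0$, take $\omega_i$ to be a fixed unit vector of $V$. Round $r_i$ down to $\rho_i\in\mathcal R$.
\State \textbf{(Cells)} Assign $i$ to the cell $(a_i,\rho_i,q(\bG\omega_i))\in\cA\times\mathcal R\times\mathcal Q$. Let $n_S$ be the number of indices in the cell $S$.
\State \textbf{(Noisy statistics)} For every cell $S$, empty or not, release $\widehat n_S=n_S+N(0,\sigma^2)$ and $\widehat s_S=\sum_{i\in S}\omega_i+g_S$, where $g_S\sim N(0,\sigma^2I_V)$. All noise variables are independent.
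\State \textbf{(Consistency)} Find nonnegative integers $n_S'$ with sum $n$ that minimize $\sum_S|n'_S-\widehat n_S|$. Let $\widehat\omega_S$ be the point of $V\cap B$ nearest to $\widehat s_S/n_S'$, or $0$ if $n_S'=0$.
\State \textbf{Output:} The dataset $\bY'$ containing, for each $S=(a,\rho,q)$ and each $\xi\in\Xi$, exactly $n_S'$ copies of
$a+\rho\,\widehat\omega_S+\rho\sqrt{1-\|\widehat\omega_S\|^2}\,\xi$.
\end{algorithmic}
\end{algorithm}

The objective in the consistency step is separable and convex, so it is minimized by allocating the $n$ units greedily.

\begin{proposition}\label{prop:cells}
Fix the input of Algorithm~\ref{alg:cells}. Let $\ell=\cost(\mu_{\widetilde\bX},\cA)^{1/p}$ and $\zeta=N\sigma\sqrt{d'T}/n$. Then
\[
\E\sD(\mu_{\widetilde\bX},\mu_{\bY'})^p\lesssim\beta^p\big(\ell^p+\zeta/\beta^2\big).
\]
\end{proposition}

\begin{proof}
We first bound the effect of the noise. The true counts are feasible in the consistency step, so
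\begin{equation}\label{eq:counts}
\E\sum_S|n_S'-n_S|\le2\E\sum_S|\widehat n_S-n_S|\le2N\sigma.
\end{equation}
For a nonempty cell $S$, let $\overline\omega_S$ be the mean of its vectors $\omega_i$. Projection onto $V\cap B$ is a contraction, so $n_S'\|\widehat\omega_S-\overline\omega_S\|\le\|g_S\|+|n_S-n_S'|$. Since $\|\widehat\omega_S-\overline\omega_S\|\le2$, it follows that $n_S\|\widehat\omega_S-\overline\omega_S\|\le\|g_S\|+3|n_S-n_S'|$. Writing $\overline\omega_i$ and $\widehat\omega_i$ for the vectors attached to the cell of $i$, we obtain
\begin{equation}\label{eq:means}
\E\frac1n\sum_i\|\widehat\omega_i-\overline\omega_i\|\lesssim\zeta.
\end{equation}
Also, $t^{p/2}\le\beta^p+\beta^{p-2}t$ for $t\ge0$, and $\frac1n\sum_i\rho_i^p\le\ell^p$. Thus for any $t_i\ge0$,
\begin{equation}\label{eq:linearize}
\frac1n\sum_i\rho_i^pt_i^{p/2}\le\beta^p\ell^p+\frac{\beta^{p-2}}n\sum_i\rho_i^pt_i.
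\end{equation}

Put $y_i=a_i+\rho_i\widehat\omega_i$ and $h_i=\rho_i\sqrt{1-\|\widehat\omega_i\|^2}$. For a uniform index $i$ and an independent uniform $\xi\in\Xi$, let $\mu_1,\mu_2,\mu_3$ be the laws of
\[
a_i+\rho_i\omega_i^\uparrow,\qquad a_i+\rho_i\widehat\omega_i^\uparrow=(y_i,h_i),\qquad y_i+h_i\xi.
\]
We pass from $\mu_{\widetilde\bX}$ to $\mu_{\bY'}$ through these measures. Each of the four steps will obey the claimed bound. Note that $1/n\le\zeta\le\beta^{p-2}\zeta$.

\smallskip\noindent\textbf{Step 1: rounding the radii.}
Since $0\le r_i-\rho_i\le\beta r_i+1/n$, we have $W_p(\mu_{\widetilde\bX},\mu_1)\le\beta\ell+1/n$.

\smallskip\noindent\textbf{Step 2: replacing directions by cell means.}
For a query $\cC$, an anchor $a$ and $z\in\cC$, choose a unit vector $u_{a,z}\in\R^d$ with $z-a=\|z-a\|u_{a,z}$. Put $t_i(\cC)=\max_{z\in\cC}|\ip{\omega_i-\widehat\omega_i}{u_{a_i,z}}|$. As $u_{a,z}$ has no extra coordinate, Lemma~\ref{lem:geometry} gives
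\[
\sD(\mu_1,\mu_2)^p\le3^p\sup_\cC\frac1n\sum_i\rho_i^p\,t_i(\cC)^{p/2}.
\]
Group the indices by the pair $(a_i,\rho_i)$. These groups do not depend on $\bG$, and a query determines at most $k$ directions in each group. Apply \eqref{eq:cell2} to each group, and use \eqref{eq:means} together with $\rho_i\le2$. This gives
\[
\E\sup_\cC\frac1n\sum_i\rho_i^p\,t_i(\cC)\lesssim\beta^2\ell^p+\zeta.
\]
By \eqref{eq:linearize}, $\E\sD(\mu_1,\mu_2)^p\lesssim\beta^p\ell^p+\beta^{p-2}\zeta$.

\smallskip\noindent\textbf{Step 3: removing the extra coordinate.}
Suppose $d>m$. For $z\in\R^d$,
\[
\|y_i+h_i\xi-z\|^2-\|(y_i,h_i)-z\|^2=2h_i\ip\xi{y_i-z},\qquad\|(y_i,h_i)-z\|\ge\|y_i-z\|.
\]
So the two distances differ by at most $2\rho_i|\ip\xi u|$, where the unit vector $u$ depends on $i$ and $z$ but not on $\xi$. Hoeffding's inequality and a union bound give $\E_\xi\max_{j\le k}\ip\xi{u_j}^2\lesssim(\log k)/m\le\beta^4$ for any $k$ unit vectors. Hence $\sD(\mu_2,\mu_3)\lesssim\beta^2\ell$.

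Suppose $d\le m$. Then $V=\R^d$ and $\|\omega_i\|=1$, so $h_i^2\le2\rho_i^2t_i$ with $t_i=\|\omega_i-\widehat\omega_i\|$. Since $\bG$ is an isometry, \eqref{eq:cell1} in each group and \eqref{eq:means} give $\E\frac1n\sum_i\rho_i^pt_i\lesssim\beta^2\ell^p+\zeta$. As $W_p^p(\mu_2,\mu_3)\le\frac1n\sum_ih_i^p$, the required bound follows from \eqref{eq:linearize}.

\smallskip\noindent\textbf{Step 4: changing the counts.}
The measure $\mu_{\bY'}$ arises from $\mu_3$ by replacing $n_S$ with $n_S'$. Both are supported in $4B$. Thus $W_p^p(\mu_3,\mu_{\bY'})\le\frac{8^p}n\sum_S|n_S-n_S'|$, whose expectation is $O(\zeta)$ by \eqref{eq:counts}.

\smallskip
Lemma~\ref{lem:D} combines the four steps.
\end{proof}

\section{Privacy and accuracy of Algorithm~\ref{alg:main}}\label{sec:main}

\begin{proposition}[Privacy]\label{prop:privacy}
Algorithm~\ref{alg:main} satisfies $(\e,\delta)$-differential privacy.
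\end{proposition}

\begin{proof}
Fix the matrices $\bG$, which are independent of the data. Given the earlier releases, each data point contributes a matrix of Frobenius norm at most $1/n$ to $\bM_t$. So $\bM_t$ has sensitivity at most $2/n$, and
\[
\sum_{t\le T}\frac{(2/n)^2}{\sigma_t^2}=\frac1{4\tau^2}\sum_{t\le T}4^{t-T}\le\frac1{\tau^2}.
\]
In a call to Algorithm~\ref{alg:cells}, the subspace and the anchors are functions of earlier releases. Given these, the cell of $i$ and the vector $\omega_i$ depend only on $X_i$. Each point therefore contributes a vector of norm at most $\sqrt2$ to the list of all counts and sums, and this list has sensitivity at most $2\sqrt2$. The $J$ calls contribute $8J/\sigma^2=1/\tau^2$ in total. The output is computed from these releases, so Lemma~\ref{lem:gauss} applies.
\end{proof}

\begin{proposition}[Accuracy]\label{prop:accuracy}
With $\eta$ and $\zeta$ as in Propositions~\ref{prop:pca} and~\ref{prop:cells}, and for all sufficiently small $c_0$,
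\[
\E\sD(\mu_\bX,\mu_\bY)^p\lesssim\beta^p\Big(\opt+\frac{\eta+\zeta}{\beta^2}\Big).
\]
The implied constant does not depend on $c_0$.
\end{proposition}

\begin{proof}
Condition on the outcome of Algorithm~\ref{alg:pca}, and set
\[
\ell_*=\min_\cC\cost(\mu_{\widetilde\bX},\cC)^{1/p},\qquad
\ell_t=\cost(\mu_{\widetilde\bX},\cA_t)^{1/p},\qquad
\sD_t=\sD(\mu_{\widetilde\bX},\mu_{\bY_t}).
\]
Since $\bP X_i\in V\cap B$, projecting a center onto $V\cap B$ does not increase its distance to $\widetilde X_i$. Lemmas~\ref{lem:D} and~\ref{lem:approx} therefore give $\ell_{t+1}\le\gamma(\ell_*+\sD_t)+\sD_t$. Apply Proposition~\ref{prop:cells} conditionally on $\cA_t$. If $c_0$ is small enough, then
\[
\E\ell_{t+1}^p\le2\gamma^2\ell_*^p+2(\gamma+1)^2\E\sD_t^p\le2\gamma^2\ell_*^p+\tfrac12\big(\E\ell_t^p+\zeta/\beta^2\big).
\]
As $\ell_1\le1$ and $2^{1-J}\le1/n\le\zeta$, iteration gives $\E\ell_J^p\lesssim\ell_*^p+\zeta/\beta^2$. By Proposition~\ref{prop:cells} again, $\E\sD_J^p\lesssim\beta^p(\ell_*^p+\zeta/\beta^2)$.

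Lemma~\ref{lem:D} gives $\ell_*\le\opt^{1/p}+\sD(\mu_\bX,\mu_{\widetilde\bX})$. Removing the conditioning and using Proposition~\ref{prop:pca} and the triangle inequality, we obtain the claim with $\bY_J$ in place of $\bY$.

The final step moves a point $y$ by $(\|y\|-1)_+$, which is at most $|\|y\|-\|x\||$ for every $x\in B$. Taking the query $\{0\}$ shows that $W_p(\mu_{\bY_J},\mu_\bY)\le\sD(\mu_\bX,\mu_{\bY_J})$. Hence this step at most doubles the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Proposition~\ref{prop:privacy}. By Proposition~\ref{prop:accuracy} and Markov's inequality, with probability at least $0.9$,
\[
\sD(\mu_\bX,\mu_\bY)\le C_1\beta\big(\opt+(\eta+\zeta)/\beta^2\big)^{1/p},
\]
where $C_1$ is an absolute constant independent of $c_0$. Choose $c_0\le1/(3C_1)$.

Let $x^p,y^p$ be the costs of a query on $\mu_\bX,\mu_\bY$, or the two values of $W_p^p$ in \eqref{eq:mainW}, with $x,y\ge0$. In either case $x^p\ge\opt$. Put $R=(x^p+(\eta+\zeta)/\beta^2)^{1/p}$. Lemma~\ref{lem:D} gives $|x-y|\le C_1\beta R\le R$, and so
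\[
|x^p-y^p|\le3C_1\beta R^p\le\alpha x^p+3C_1(\eta+\zeta)/\beta.
\]
We may thus take $\Delta=3C_1n(\eta+\zeta)/\beta$.

Now $|\mathcal R|\lesssim\beta^{-1}\log n$ and $J,T\lesssim\log n$. Each of $|\mathcal Q|$, $|\Xi|$, $d'$ and $1/\beta$ is at most $k^{O(\alpha^{-4}\log(1/\alpha))}$. Hence $n\zeta/\beta\lesssim K\tau\log^2n$, while $n\eta/\beta\lesssim k\sqrt d\,\tau/\alpha$. This proves \eqref{eq:main}. Every step takes time polynomial in $n$, $d$, $N$ and $|\Xi|$.
\end{proof}

\section{Optimal dependence on the dimension}\label{sec:lower}

The hard dataset is built from about $k/\alpha^2$ hidden directions. We show that any coreset reveals a constant part of them, which privacy forbids.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
\kappa=\Big\lfloor\frac{k-1}2\Big\rfloor,\quad s=\Big\lfloor\frac{10^{-10}}{\alpha^2}\Big\rfloor,\quad H=\kappa s,\quad n_0=\Big\lfloor\frac{\sqrt d}{100\e}\Big\rfloor,\quad n_1=Hn_0.
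\]
Under the hypotheses, $n_1\le n$ and $\alpha n_1\gtrsim k\sqrt d/(\alpha\e)$. Suppose, for a contradiction, that $\Delta\le\alpha n_1$.

For $l\le H$ and $i\le n_0$, draw independent vectors $v_l,g_{li}\sim N(0,I_d/d)$, and let $z_{li}=v_l+g_{li}$. Let $x_{li}$ be the point of $\frac14B$ nearest to $z_{li}/8$. The dataset $\bX$ consists of these $n_1$ points and $n-n_1$ copies of the first basis vector $e_1$. Let $\overline x_l=\frac1{n_0}\sum_ix_{li}$. Since $d$ exceeds a large constant,
\begin{equation}\label{eq:near}
\E\|v_l\|\ge0.99,\qquad\E\|8\overline x_l-v_l\|\le n_0^{-1/2}+\E(\|z_{l1}\|-2)_+\le0.01.
\end{equation}
Let $\mu$ and $\mu'$ be $n/n_1$ times $\mu_\bX$ and the output measure, respectively. Put $F=\{y\in B:\|y-e_1\|>1/4\}$. Let $\Pi$ be the orthogonal projection onto the top $\lfloor d/100\rfloor$ eigenvectors of $\bM'=\int_Fyy^\top d\mu'(y)$. It is an $(\e,\delta)$-differentially private function of the vectors $z_{li}$.

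\smallskip\noindent\textbf{Step 1: a coreset reveals the hidden directions.}
Assume for now that the output is an $(\alpha,\Delta)$-coreset. Every query $\cC$ containing $e_1$ has $\cost(\mu,\cC)\le2$, and so
\begin{equation}\label{eq:close}
|\cost(\mu',\cC)-\cost(\mu,\cC)|\le3\alpha.
\end{equation}
Taking $\cC=\{e_1\}$ gives $\tr\bM'\le\mu'(F)\le48$. Thus $u^\top\bM'u\le4800/d$ for every unit vector $u\in\ker\Pi$.

For a tuple $U=(u_1,\dots,u_\kappa)$ of unit vectors, let $\cC_U=\{e_1,\pm u_1/4,\dots,\pm u_\kappa/4\}$ and $\phi_U(y)=\max_j|\ip y{u_j}|$. Then
\[
\dist(y,\cC_U)^2=\min\big(\|y-e_1\|^2,\ \|y\|^2+\tfrac1{16}-\tfrac12\phi_U(y)\big).
\]
Define $\psi_U(y)=\min(\|y-e_1\|^2,\|y\|^2+\frac1{16})^{p/2}-\dist(y,\cC_U)^p$. Outside $F$ both minima equal their first argument, and on $\frac14B$ both equal their second. Using $\sqrt a-\sqrt b=(a-b)/(\sqrt a+\sqrt b)$ when $p=1$, we obtain
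\[
0\le\psi_U\le2\phi_U\mathbf 1_F\ \text{ on }B,\qquad\psi_U\ge\phi_U/2\ \text{ on }\tfrac14B.
\]
If all $u_j\in\ker\Pi$, the Cauchy--Schwarz inequality gives
\[
\int\psi_U\,d\mu'\le2\Big(\mu'(F)\sum_ju_j^\top\bM'u_j\Big)^{1/2}\le960\sqrt{\kappa/d}.
\]
Averaging over the sphere, we find a tuple $U'=(u',\dots,u')$ with $\int\psi_{U'}\,d\mu\le1/\sqrt d$. Apply \eqref{eq:close} to $\cC_U$ and $\cC_{U'}$ and subtract. Since $d\ge Ck/\alpha^2$, every tuple $U$ in $\ker\Pi$ satisfies
\begin{equation}\label{eq:invisible}
\frac1{2n_1}\sum_{l,i}\phi_U(x_{li})\le\int\psi_U\,d\mu\le6\alpha+\int\psi_U\,d\mu'+\int\psi_{U'}\,d\mu\le7\alpha.
\end{equation}

Let $w_l=(I-\Pi)\overline x_l$, and split $\{1,\dots,H\}$ into $\kappa$ blocks $I_j$ of size $s$. Averaging over signs shows that some $\chi_l\in\{\pm1\}$ satisfy
\[
\Big\|\sum_{l\in I_j}\chi_lw_l\Big\|\ge\Big(\sum_{l\in I_j}\|w_l\|^2\Big)^{1/2}\ge s^{-1/2}\sum_{l\in I_j}\|w_l\|.
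\]
Let $u_j\in\ker\Pi$ be a unit vector in the direction of this signed sum, chosen arbitrarily if the sum is zero. By \eqref{eq:invisible},
\[
\frac1{H\sqrt s}\sum_l\|w_l\|\le\frac1H\sum_j\sum_{l\in I_j}|\ip{\overline x_l}{u_j}|\le14\alpha.
\]
Hence $\frac1H\sum_l\|8w_l\|\le112\alpha\sqrt s\le0.01$.

This holds with probability at least $2/3$, and $\|8w_l\|\le2$ always. By \eqref{eq:near},
$\frac1H\sum_l\E\|\Pi v_l\|\ge0.99-0.01-0.01-\frac23\ge0.3$. Therefore
\begin{equation}\label{eq:reveals}
\frac1H\sum_l\E\|\Pi v_l\|^2\ge0.09.
\end{equation}

\smallskip\noindent\textbf{Step 2: privacy hides them.}
Conditionally on all the $z$'s and on $\Pi$, the vector $v_l$ is Gaussian with mean $\widehat v_l=\sum_iz_{li}/(n_0+1)$ and covariance $I_d/((n_0+1)d)$. Since $\sum_ig_{li}=v_l-(n_0+1)(v_l-\widehat v_l)$, we get
\begin{equation}\label{eq:fingerprint}
\sum_i\E\ip{\Pi v_l}{g_{li}}=\E\|\Pi v_l\|^2-\frac{\lfloor d/100\rfloor}d.
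\end{equation}
Fix $l,i$, and let $\Pi'$ be the projection obtained when $g_{li}$ is replaced by an independent copy. Put $Z=\ip{\Pi v_l}{g_{li}}$ and $Z'=\ip{\Pi'v_l}{g_{li}}$. Then $\E Z'=0$ and $\E|Z'|\le1/\sqrt d$. Given all the Gaussian vectors, both variables are bounded in absolute value by $\|v_l\|\|g_{li}\|$, whose mean is at most $1$. Integrating the privacy inequality over level sets gives
\[
\E Z_+\le e^\e\E Z'_++\delta,\qquad\E Z_-\ge e^{-\e}\E Z'_--\delta.
\]
Hence $\E Z\le(e^\e-1)\E|Z'|+2\delta\le4\e/\sqrt d$. By \eqref{eq:fingerprint}, $\E\|\Pi v_l\|^2\le0.01+4\e n_0/\sqrt d\le0.05$ for every $l$. This contradicts \eqref{eq:reveals}.
\end{proof}

\section{Dependence on $k$ for polynomial-time algorithms}\label{sec:hard}

Let $P:\{0,1\}^r\to\{0,1\}$ be a predicate. An \emph{example} is a pair $(I,b)$, where $I$ is a uniformly random $r$-tuple of distinct elements of $\{1,\dots,h\}$ and $b$ is a bit. In a \emph{null} list, the examples are independent and each $b$ is uniform and independent of $I$. In a \emph{planted} list, one secret $z\in\{0,1\}^h$ is drawn uniformly, the tuples are independent, and $b=P(z_{I_1},\dots,z_{I_r})$. The following assumption concerns Goldreich's generator \cite{Gol}. We use the form in \cite{DV}, where the supporting evidence is surveyed.

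\begin{assumption}\label{ass:prg}
For every integer $s\ge2$ there are $r$ and $P$ such that no randomized algorithm running in time polynomial in $h$ distinguishes a planted list of $h^s$ examples from a null list with advantage greater than $1/3$ for all large $h$.
\end{assumption}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $s=2a+3$, and let $r,P$ be given by Assumption~\ref{ass:prg}. Put
\[
\theta=\frac1{r+1},\quad\Gamma=\frac{\theta}{2\cdot4^{r+1}},\quad\alpha=\frac\Gamma{40},\quad k=rh+1,\quad n=k^{a+1},\quad n'=h^s.
\]
Asymptotic notation refers to $h\to\infty$ with $a,r$ fixed. Note that $n^2/n'\to0$. Suppose an algorithm $\cM$ has both properties in the theorem. We build a distinguisher.

\smallskip\noindent\textbf{Step 1: encoding examples as points.}
Choose unit vectors $v_1,\dots,v_h\in\R^{d_0}$ with pairwise inner products at most $1/2$, where $d_0=O(\log h)$. A greedy search over normalized sign vectors finds them in polynomial time. Their coordinates are rational if $d_0$ is a perfect square. In dimension $d=rd_0+1$, encode $(I,b)$ as
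\[
x(I,b)=\theta\,(v_{I_1},\dots,v_{I_r},b'),
\]
where $b'=1$ if $b=P(0,\dots,0)$ and $b'=-1$ otherwise. Then $\|x(I,b)\|^2=\theta$.

For $z\in\{0,1\}^h$, define a query $\cC_z$ as follows. It contains the last basis vector. For each $l\le r$ and each $i$ with $z_i=1$, it also contains the unit vector with $v_i$ in block $l$ and zeros elsewhere. Call $(I,b)$ \emph{bad} for $z$ if $z_{I_1}=\dots=z_{I_r}=0$ and $b\ne P(0,\dots,0)$. The largest inner product of $x(I,b)$ with a center is at most $\theta/2$ for a bad example, and equals $\theta$ otherwise. So a bad example has cost at least $1$, and every other example has cost exactly
\[
c_*=(1-\theta)^{p/2}\le1-\theta/2.
\]
A list planted with $z$ has no bad examples. If $z$ has at least $h/3$ zeros, a null example is bad with probability at least $4^{-r}/2$ for large $h$. For any such fixed $z$, a dataset of $n$ null examples has cost at least $c_*+\Gamma$ on $\cC_z$ with probability $1-o(1)$.

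\smallskip\noindent\textbf{Step 2: reducing the output to a small set.}
Given a list $E$ of $n'$ examples, consider the following experiment. Sample $n$ examples without replacement, encode them, and run $\cM$. Draw $t=\lceil C\Gamma^{-2}\rceil$ independent points from the output measure, and round each to the lattice $(\alpha/\lceil\sqrt d\rceil)\mathbb Z^d$. The outcome lies in a set $\mathcal O$ of size at most $(C/\alpha)^{dt}=h^{O(1)}$. Let $\pi_E$ be its distribution, and let $\pi_0$ be the average of $\pi_E$ over null lists.

Let $\mathcal O_z$ be the set of outcomes whose average cost on $\cC_z$ is at most $c_*+\Gamma/2$. Costs on $\cC_z$ are at most $4$ on $B$. When $\cM$ succeeds, it changes the cost by at most $4\alpha+1/k\le\Gamma/8$. By Hoeffding's inequality, drawing $t$ points changes it by at most $\Gamma/8$ with probability at least $0.99$. Rounding changes it by at most $5\alpha=\Gamma/8$. Thus, if $z$ has at least $h/3$ zeros and $E$ is any list planted with $z$,
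\[
\pi_E(\mathcal O_z)\ge0.65,\qquad\pi_0(\mathcal O_z)\le\tfrac13+0.01+o(1)\le0.35.
\]
Consequently a planted list satisfies $\|\pi_E-\pi_0\|_1\ge0.6$ with probability $1-o(1)$.

\smallskip\noindent\textbf{Step 3: null lists give nearly the same distribution.}
By Lemma~\ref{lem:subsample}, if $E$ and $E'$ differ in one example, then for every $w\in\mathcal O$,
\[
|\pi_E(w)-\pi_{E'}(w)|\le\frac{2n}{n'}\pi_E(w)+\delta.
\]
Let $E$ be a null list, and put $\kappa=4n^2/n'=o(1)$. The Efron--Stein inequality gives
\[
\Var\pi_E(w)\le\kappa\,\E\pi_E(w)^2+n'\delta^2.
\]
Once $\kappa\le1/2$, this implies $\Var\pi_E(w)\le2\kappa\,\pi_0(w)^2+2n'\delta^2$. Summing the square roots, we obtain
\[
\E\|\pi_E-\pi_0\|_1\le\sqrt{2\kappa}+|\mathcal O|\sqrt{2n'}\,\delta=o(1).
\]

\smallskip
We can sample from both $\pi_E$ and $\pi_0$ in polynomial time, and $|\mathcal O|=h^{O(1)}$. Empirical frequencies therefore estimate $\|\pi_E-\pi_0\|_1$ within $0.1$ in polynomial time, with probability $1-o(1)$. Declaring $E$ planted when the estimate exceeds $0.3$ has advantage $1-o(1)$. This contradicts Assumption~\ref{ass:prg}.
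\end{proof}

\section{Conclusion}
For every fixed $\alpha$, private coresets for $k$-means and $k$-median with multiplicative error $1\pm\alpha$ can be computed in polynomial time in any dimension. The dimension enters the additive error only through private PCA, and this contribution is optimal up to $\sqrt{\log(1/\delta)}$.

Three questions remain. We have not determined whether the factor $\sqrt{\log(1/\delta)}$ is needed. The exponent of $k$ in our dimension-free term is $O(\alpha^{-4}\log(1/\alpha))$, while Theorem~\ref{thm:hard} shows only, and conditionally, that it is unbounded. Finally, our reweighting argument uses $p\le2$, so higher powers of the distance would need a different projection step.

\end{document}
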